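# The Second-Order Rate of Source Coding with in-Block Memory and Causally Controllable Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decoder with a causal side information "vending machine" chooses, at a cost, how to measure the source while reconstructing it. Simeone found the rate-distortion-cost function of this system under in-block memory, and showed that adaptation across blocks does not lower it. This work determines the square-root term of the minimum description length when distortion and cost must both stay within budget with probability at least $1-\epsilon$. The result holds for every finite-alphabet model, every strictly feasible pair of budgets and every $\epsilon\in(0,1)$. The coefficient is given by a Gaussian control problem, and it reduces to a normal approximation under additional conditions. In a repeat request example, adaptation across blocks strictly lowers this coefficient.

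## I. Introduction and System Model

An encoder describes a source to a decoder that can also measure the source. The decoder selects each measurement through a costly action and must produce its estimates causally. Weissman and El Gamal [3] found the optimal rate for memoryless models without actions, and Permuter and Weissman [2] included actions. Following Kramer's channel model [4], Simeone [1, Proposition 1] allowed arbitrary memory inside blocks of $L$ samples. For memoryless models without actions, Zhou and Hero [5] proved an exponential strong converse.

Second-order rates are known for ordinary lossy coding [6], [7] and for noisy sources [8], [9]. For the Wyner–Ziv problem, Zhou [11] recently obtained the exact second-order rate under an overlap condition on the channel, refining a scheme of Li and Li [10]. In none of these second-order results does the decoder choose its measurements. A decoder that does can watch its accumulated cost, estimate its accumulated distortion, and react to both.

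In this work, we sharpen [1, Proposition 1] to an exact second-order expansion that accounts for all such reactions. The theorem assumes neither differentiability, nor a unique optimal test channel, nor any condition on the support of the side information channel. To our knowledge it is new already for $L=1$.

Our converse begins, like that of [11], with a posterior decomposition and martingale estimates. Letting the test channel depend on the source type follows [10], [11]. Controlling the variance of a Gaussian limit is an idea of Wagner, Shende and Altuğ [12] from channel coding with feedback. The main additional tasks here are to identify exactly what an adaptive decoder can learn about its losses, and what rate it needs in order to correct them.

*Notation*: Logarithms are natural, $\mathrm{KL}$ is relative entropy, $\Phi$ is the standard normal distribution function, and $\delta_x$ is a point mass. For a function $f$ on $\mathcal X$ and $\pi\in\mathbb R^{\mathcal X}$, we write $f(\pi)=\sum_x\pi(x)f(x)$. Vector inequalities hold coordinatewise, and $\mathbf 1=(1,1)$. Constants $C$ do not depend on the code length.

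### A. System Model

The model is that of [1], with finite alphabets and $m$ blocks of $L$ samples. Block $t$ is driven by a variable $Z_t$, and these variables are i.i.d.

- The **source block** $X_t$ is a function of $Z_t$. Its law is $P$, with support $\mathcal X$.
- The **encoder** maps $X^m$ to a message $W\in\{1,\dots,M\}$.
- The $i$th sample of the **side information block** $Y_t$ is a function of $Z_t$ and of the first $i$ actions in that block.
- The **decoder** selects each action from $W$ and all earlier side information samples. Each estimate may also use the current sample.

A block incurs a distortion $d$, a function of the source and the estimates, and a cost $\gamma$, a function of the source and the actions. The code *succeeds* if the total distortion is at most $mLD$ and the total cost is at most $mL\Gamma$. Let $M^*(m,\epsilon)$ be the least $M$ for which some code succeeds with probability at least $1-\epsilon$.

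## II. Main Results

### A. Equivalent Formulation

Let $\mathcal J$ be the finite set of joint codetrees of [1], that is, of decoder strategies for one block. Tree $j$ induces a channel $p_j(y|x)$ from the source block to the side information block, and a loss
$$\ell(x,j,y)=(d-LD,\ \gamma-L\Gamma),\qquad \ell_j(x)=\sum_y p_j(y|x)\,\ell(x,j,y).$$
A decoder is a rule that selects $J_t$ from $(W,Y^{t-1})$. Given $(X^m,Y^{t-1})$, the block $Y_t$ has law $p_{J_t}(\cdot|X_t)$. Success means $\sum_t\ell(X_t,J_t,Y_t)\le0$.

We call $(D,\Gamma)$ *strictly feasible* if some test channel $P_{J|X}$ makes both coordinates of $E\ell_J(X)$ negative. This is assumed throughout. Define
$$F(Q,b)=\mathrm{KL}(Q\|P)+\min\{I(X;J):\ X\sim Q,\ E\ell_J(X)\le b\}.$$
Then $R_0=F(P,0)$ equals $L\,R(D,\Gamma)$, where $R(D,\Gamma)$ is the function of [1], in nats.

By rate-distortion duality [13], for $(Q,b)$ near $(P,0)$, the value $F(Q,b)$ is the maximum of $\iota(Q)-\lambda\cdot b$ over $\iota\in\mathbb R^{\mathcal X}$ and $\lambda\in\mathbb R_+^2$ subject to
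$$\sum_xP(x)e^{\iota(x)-\lambda\cdot\ell_j(x)}\le1\quad\text{for all }j.\tag{1}$$
This is a support function that is finite near $(P,0)$. Hence the set $\Lambda$ of maximizers $(\iota,\lambda)$ at $(P,0)$ is nonempty, convex and compact, and for $\sum_xg(x)=0$,
$$\lim_{T\to\infty}T\,[F(P+g/T,\,b/T)-R_0]=\max_\Lambda\,\{\iota(g)-\lambda\cdot b\}.\tag{2}$$

Call $j$ *active* if (1) is an equality on all of $\Lambda$. Choose $(\iota_0,\lambda_0)\in\Lambda$ at which (1) is strict for all inactive trees. Define distributions
$$P_j(x)=P(x)\,e^{\iota_0(x)-\lambda_0\cdot\ell_j(x)+\beta_j},\tag{3}$$
where the normalizer $\beta_j$ is zero for active trees and positive otherwise. Strict convexity of the exponential gives
$$\log(P_j/P)=\iota-\lambda\cdot\ell_j\quad\text{for all active }j\text{ and all }(\iota,\lambda)\in\Lambda.\tag{4}$$
Active trees with the same $P_j$ form a *class* $c$, with common law $P_c$. Let $\mathcal T\subset\mathbb R^2$ be the span of the vectors $\ell_j(x)-\ell_{j'}(x)$ with $j,j'$ in a common class. By (4), $\mathcal T$ is orthogonal to every optimal $\lambda$.

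Let $\mathcal Q$ be the set of distributions $q$ on the active trees with $\sum_jq(j)P_j=P$. For $q\in\mathcal Q$, put
$$\mu(q)=\sum_jq(j)\ell_j(P_j),\qquad I(q)=\sum_jq(j)\mathrm{KL}(P_j\|P)=R_0-\lambda_0\cdot\mu(q).$$
Every test channel satisfies
$$I(X;J)=R_0+E[\mathrm{KL}(P_{X|J}\|P_J)+\beta_J]-\lambda_0\cdot E\ell_J(X).$$
The optimal joint laws are therefore exactly the laws $q(j)P_j(x)$ with $q$ in
$$\mathcal Q^*=\{q\in\mathcal Q:\ \mu(q)\le0,\ I(q)=R_0\}.$$

Finally, we split the loss as
$$\ell(x,j,y)=\ell_j(x)+s_j(x,y)+h_j(x,y).\tag{5}$$
Here $h_j$ is the residual of the orthogonal projection of $\ell(\cdot,j,\cdot)$ onto the functions $f_1(x)+f_2(y)$, under the law $P_j(x)p_j(y|x)$. Thus $h_j$ has zero conditional mean given $x$, and also given $y$. The function $s_j$ is additive and has zero conditional mean given $x$.

We call $s_j$ the *visible* noise and $h_j$ the *hidden* noise. They are uncorrelated. Denote their covariance matrices by $V_j$ and $\Sigma_j$, and write $V(q)=\sum_jq(j)V_j$ and $\Sigma(q)=\sum_jq(j)\Sigma_j$.

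### B. Second-Order Rate

A *reserve* is a pair $(\nu,b)$, where $\nu$ is a finitely supported nonnegative measure on the set of distributions on $\mathcal X$, and $b\in\mathbb R^2$. Its *correction set*, and its *price* at $g\in\mathbb R^{\mathcal X}$, are
$$K=b+\sum_\pi\nu(\pi)\,\mathrm{conv}\{\ell_j(\pi):j\in\mathcal J\},$$
$$\kappa_g=\max_{(\iota,\lambda)\in\Lambda}\Big\{\iota(g)-\lambda\cdot b+\sum_\pi\nu(\pi)\,[\mathrm{KL}(\pi\|P)-\iota(\pi)]\Big\}.$$
A reserve represents $O(\sqrt m)$ blocks whose description leaves the decoder a choice of trees. By (1), $\mathrm{KL}(\pi\|P)-\iota(\pi)\ge-\lambda\cdot\ell_j(\pi)$, so
$$\iota(g)-\lambda\cdot v\le\kappa_g\quad\text{for all }v\in K,\ (\iota,\lambda)\in\Lambda.\tag{6}$$

Let $\xi_1,\xi_2,\dots$ and $\zeta$ be independent standard normal vectors in $\mathbb R^2$. A *policy* for a given reserve consists of:

- a number of stages $k$;
- distributions $q_i\in\mathcal Q$, $i\le k$, that are measurable functions of $\xi^{i-1}$ and whose class masses $q_i(c)$ are nonrandom;
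- a correction $v\in K$ that is a measurable function of $\xi^k$.

Set
$$\bar q=\frac1k\sum_iq_i,\qquad S=\frac1{\sqrt k}\sum_iV(q_i)^{1/2}\xi_i,\qquad H=\Sigma(\bar q)^{1/2}\zeta.$$
The policy *wins* if $\bar q\in\mathcal Q^*$ and $v+S+H\le0$. Since $I(\bar q)$ depends only on class masses, a policy that wins with positive probability always has $I(\bar q)=R_0$.

Let $\psi(r,g)$ be the supremum of the winning probability over reserves with $\kappa_g<r$ and their policies, with $\sup\emptyset=0$. Independent randomization of the policy does not increase it. Define
$$\Psi(r)=E\,\psi(r,G),\qquad G\sim\mathcal N(0,\ \mathrm{diag}(P)-PP^{\mathsf T}).$$

**Proposition 1.** *For every finite-alphabet model, every strictly feasible $(D,\Gamma)$ and every $\epsilon\in(0,1)$,*
$$\log M^*(m,\epsilon)=mL\,R(D,\Gamma)+\sqrt m\;r^*(\epsilon)+o(\sqrt m),$$
*where $r^*(\epsilon)=\inf\{r:\Psi(r)\ge1-\epsilon\}$ is finite.*

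The proof uses two lemmas, which are proved in Appendix B.

**Lemma 1.** *Fix a reserve and $\eta>0$.*

*(a) For every bounded $B\subset\mathcal T$, there is a reserve whose correction set contains $K+B$ and whose price is at most $\kappa_g+\eta$ for all $g$.*

*(b) For all large $T$, there is a finite-valued $U$, jointly distributed with $X\sim P$, such that $T(I(X;U)-R_0)\le\kappa_0+\eta$. Moreover, for each $v\in K$, some kernel $P_{J|U}$ gives $T\,E\ell_J(X)\le v$.*

**Lemma 2.** *The function $\Psi$ is nondecreasing, with limits $0$ and $1$. If $0<\Psi(r)<1$, then $\Psi(r')>\Psi(r)$ for all $r'>r$.*

*Proof of Proposition 1.* Let $p_m(r)$ be the largest success probability with $\log M\le mR_0+r\sqrt m$. By Lemma 2, it suffices to show that
$$\Psi(r)\le\liminf_m p_m(r)\le\limsup_m p_m(r)\le\Psi(r')\quad\text{for all }r'>r.\tag{7}$$
The upper bound is proved in Appendix A. For the lower bound, assume $\Psi(r)>0$ and fix $\eta>0$.

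*Choice of policy.* The sets $\{g:\kappa_g<r\}$ are open. Hence $\psi(r,\cdot)$ is lower semicontinuous, and countably many reserve–policy pairs give the same supremum. By monotone convergence, there are $\theta>0$ and a finite list of pairs, with winning probabilities $p^{(a)}>0$, such that
$$E\max_a\,p^{(a)}\,1\{\kappa^{(a)}_G<r-\theta\}\ge\Psi(r)-\eta.\tag{8}$$

The code has a main phase of $m'=m-\lceil T\sqrt m\rceil$ blocks, followed by a final phase. The constant $T$ is chosen below. The encoder computes $G'_m=m^{-1/2}\sum_{t\le m'}(\delta_{X_t}-P)$ and announces the best listed pair with $\kappa_{G'_m}<r-\theta$. It gives up if there is none. Since $G'_m$ converges in law to $G$, the portmanteau theorem shows that (8) holds in the lower limit with $G'_m$ in place of $G$.

*Main phase, encoder.* Divide the main phase into about $m^{1/3}$ cells of length $n_0\sim m^{2/3}$. Take their number divisible by every listed $k$, and group them into $k$ equal stages. Integer rounding changes counts by $O(1)$ per cell and is suppressed.

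Let $P+\Delta_z$ be the source type in cell $z$. With probability tending to one, $\max_z|\Delta_z|\le m^{-1/3}\log m$. The encoder sends all cell types, using $o(\sqrt m)$ nats.

For a cell $z$ in stage $i$, the encoder also sends a sequence of class labels whose joint type with the source is $q_i(c)(P_c+\Delta_z)(x)$. By type covering [14], this takes $n_0$ times the mutual information of that joint type, plus $O(\log m)$. That mutual information is
$$I(q_i)+\sum_{c,x}q_i(c)\Delta_z(x)\log\frac{P_c(x)}{P(x)}+O(|\Delta_z|^2).$$
Fix a tree $j_c$ in each class, and let $i(z)$ be the stage of cell $z$. By (4), the total length of the main phase is
$$m'R_0+\sqrt m\,[\iota(G'_m)-\lambda\cdot w]+o(\sqrt m),\qquad w=\frac{n_0}{\sqrt m}\sum_{z,c}q_{i(z)}(c)\,\ell_{j_c}(\Delta_z).\tag{9}$$
The bracket has the same value for all $(\iota,\lambda)\in\Lambda$.

*Main phase, decoder.* Before stage $i$, the decoder computes $q_i$ from vectors $\xi_1,\dots,\xi_{i-1}$ constructed below. It assigns to each $j\in c$ a fraction $q_i(j)/q_i(c)$ of the positions labelled $c$. Each tree receives these positions in a run of consecutive cells. The boundedly many shared cells are split uniformly at random.

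Let $f_z(j)$ be the fraction of cell $z$ given to $j$. The number of occurrences of $(x,j)$ in the stage is
$$n_0\sum_{z\text{ in stage }i}f_z(j)(P_j+\Delta_z)(x)+O_P(m^{1/3}).\tag{10}$$
The decoder knows the leading term. It follows that
$$\frac1{\sqrt m}\sum_{t\le m'}\ell_{J_t}(X_t)=\frac{m'}{\sqrt m}\,\mu(\bar q)+w+e+o_P(1),\tag{11}$$
where
$$e=\frac{n_0}{\sqrt m}\sum_{z,c}\sum_{j\in c}f_z(j)(\ell_j-\ell_{j_c})(\Delta_z)\in\mathcal T$$
is known to the decoder. Because the runs are consecutive,
$$|w|+|e|\le C\max_z\Big|\frac{n_0}{\sqrt m}\sum_{z'\le z}\Delta_{z'}\Big|.$$
By Kolmogorov's inequality, the right side is at most some $B_0$ with probability at least $1-\eta$, where $B_0$ does not depend on $T$. The encoder gives up if this bound or the bound on $\max_z|\Delta_z|$ fails.

Let $S_i$ and $H_i$ be the sums of the visible and hidden noise over stage $i$, multiplied by $\sqrt{k/m}$. Since $s_j$ is additive, (10) lets the decoder compute $\hat S_i=S_i+O_P(m^{-1/6})$. With independent standard normal vectors $\omega_i,\omega_i'$, define
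$$\xi_i=(V(q_i)+\eta_m^2\mathrm{Id})^{-1/2}(\hat S_i+\eta_m\omega_i),\qquad \zeta_i=(\Sigma(q_i)+\eta_m^2\mathrm{Id})^{-1/2}(H_i+\eta_m\omega'_i).$$
The decoder uses only $\xi_i$.

Given the source, the past and the assignment, $(S_i,H_i)$ is a normalized sum of independent, bounded, centered vectors. Its covariance is $\mathrm{diag}(V(q_i),\Sigma(q_i))+o(1)$, uniformly. Gaussian smoothing turns the central limit theorem into convergence in total variation. So, if $\eta_m\to0$ slowly enough, the law of $(\xi_i,\zeta_i)_{i\le k}$ given the source is within $o(1)$ in total variation of the standard normal law. Also,
$$S_i=V(q_i)^{1/2}\xi_i+o_P(1),\qquad H_i=\Sigma(q_i)^{1/2}\zeta_i+o_P(1).$$
Thus the main-phase noise, divided by $\sqrt m$, is $S+H+o_P(1)$, where $H=k^{-1/2}\sum_i\Sigma(q_i)^{1/2}\zeta_i$. Up to $o(1)$ in total variation, $(\bar q,v,S,H)$ has the law prescribed by the policy.

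*Final phase.* For a small $\delta>0$, round $w$ to a point $\hat w$ of a finite grid with $w+\delta\mathbf 1\le\hat w\le w+2\delta\mathbf 1$. Enlarge the reserve $(\nu,b-\hat w)$ by the ball of radius $B_0$ in $\mathcal T$, using Lemma 1(a), and then apply Lemma 1(b). Use tolerance $\delta$ in both parts. Only finitely many reserves occur, so one $T$ serves for all of them.

The encoder covers the last $\lceil T\sqrt m\rceil$ blocks by a $U$-sequence at rate $I(X;U)+o(1)$. By (9), the whole message has length at most
$$mR_0+\sqrt m\,(\kappa_{G'_m}+C\delta+o(1)).$$
This is below $mR_0+r\sqrt m$ when $C\delta<\theta$ and $m$ is large.

The decoder draws the final trees independently from the kernel $P_{J|U}$ associated with the correction $v-\hat w-e$. By (11) and the law of large numbers, the total loss divided by $\sqrt m$ is at most
$$\frac{m'}{\sqrt m}\,\mu(\bar q)+v+S+H-\delta\mathbf 1+o_P(1).$$
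Hence the code succeeds whenever the policy wins, apart from an event of vanishing probability. Fixing the decoder's randomness gives $\liminf p_m(r)\ge\Psi(r)-2\eta$. ∎

*Remark 1.* The first-order term does not depend on $\epsilon$. Proposition 1 thus includes a strong converse for the model of [1] at strictly feasible budgets.

*Remark 2.* Suppose that trees in a common class have the same $(\ell_j,V_j,\Sigma_j)$, as happens when all classes are singletons. Then $\mu(\bar q)$, $V(q_i)$ and $\Sigma(\bar q)$ are nonrandom, so one stage suffices:
$$\psi(r,g)=\sup_{q\in\mathcal Q^*,\ \kappa_g<r}E\,\sup_{v\in K}\Pr\big[v+V(q)^{1/2}\xi_1+\Sigma(q)^{1/2}\zeta\le0\ \big|\ \xi_1\big].$$

The next result gives conditions for a closed form.

**Corollary 1.** *Suppose that $\Lambda=\{(\iota,\lambda)\}$ with $\lambda\ne0$. Suppose also that $\lambda^{\mathsf T}(V(q)+\Sigma(q))\lambda$ has the same value $\sigma^2$ for all $q\in\mathcal Q$ with $I(q)=R_0$. Then*
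$$r^*(\epsilon)\ge\sqrt{\mathrm{Var}\,\iota(X)+\sigma^2}\;\Phi^{-1}(1-\epsilon).\tag{12}$$
*Equality holds if one coordinate of $\lambda$ is zero. It also holds if $\mathcal T\ne\{0\}$ and the cost depends only on the actions.*

*Proof.* Take a policy that wins with positive probability. Successive conditioning gives
$$E\exp\big(\mathrm iu\,\lambda\cdot S+\tfrac12u^2\lambda^{\mathsf T}V(\bar q)\lambda\big)=1\quad\text{for all real }u.$$
Since $I(\bar q)=R_0$, the assumption on $\sigma^2$ then gives $\lambda\cdot(S+H)\sim\mathcal N(0,\sigma^2)$. By (6), winning at a price below $r$ requires $\iota(g)+\lambda\cdot(S+H)<r$. Averaging over $G$ proves (12).

For equality, use one stage, $q_1\in\mathcal Q^*$, $\nu=0$, and $b$ with $\iota(g)-\lambda\cdot b$ just below $r$. If one coordinate of $\lambda$ is zero, send the same coordinate of $b$ to $-\infty$.

In the remaining case both coordinates are positive, $\mathcal T=\lambda^\perp$, and the cost coordinate of $H$ is zero. By Lemma 1(a), at an arbitrarily small extra price and with probability arbitrarily close to one, we can choose $v\in b+\mathcal T$ that cancels the cost coordinate of $S$. The policy then wins exactly when $\lambda\cdot(b+S+H)\le0$. ∎

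## III. Special Cases and Examples

### A. Action-Independent Side Information

Remove the cost constraint by taking $\gamma\equiv0$ and $\Gamma>0$, so that $\lambda_2=0$. Assume that $D$ is strictly feasible and $R(D)>0$. Then $\Lambda$ is a singleton. Otherwise, by (4), all active trees would have the same $\ell_j$, and rate zero would suffice.

If $E\,\mathrm{Var}(d\,|X,J)$ has the same value for all optimal test channels, Corollary 1 gives
$$r^*(\epsilon)=\sqrt{\mathrm{Var}\,\iota(X)+\lambda_1^2\,E\,\mathrm{Var}(d\,|X,J)}\;\Phi^{-1}(1-\epsilon).\tag{13}$$
For $L=1$, this is the second-order rate of the problem in [3] under the stated conditions. It has the form of the noisy-source dispersion of [8], with trees as reproduction letters. The converse here also covers decoders that adapt across blocks.

### B. Block-Feedforward Model

With feedforward inside each block, $Y_t$ is a function of $X_t$, so $V_j=\Sigma_j=0$. By (13), for every strictly feasible $D$ with $R(D)>0$,
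$$r^*(\epsilon)=\sqrt{\mathrm{Var}\,\iota(X)}\;\Phi^{-1}(1-\epsilon).$$

### C. Side Information Repeat Request

The optimal first-order scheme of [1] selects all trees from the message alone. The next example shows that every such scheme can be suboptimal at second order.

**Example 1.** Let $L=2$, and let a source block consist of independent uniform bits $(B,B')$. The first side information sample is $B'$, erased with probability $1/2$. The decoder then estimates $B$ under Hamming distortion. Next, it may pay one unit to observe $B'$ without noise. Its estimate of $B'$ incurs distortion $0$ if correct, $1$ if it abstains, and $3$ if wrong. Let $D=7/24$ and $\Gamma=1/8$. Then
$$r^*(\epsilon)=\frac{\log2}{2}\,\Phi^{-1}(1-\epsilon),\tag{14}$$
whereas codes whose trees depend only on $W$ need a second-order rate of at least
$$\frac{\log2}{\sqrt2}\,\Phi^{-1}\big(\sqrt{1-\epsilon}\big).\tag{15}$$
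The value (15) exceeds (14) for every $\epsilon$, and their ratio tends to $\sqrt2$ as $\epsilon\to0$. At $\epsilon=0.1$, they are about $1.154$ and $0.641$ bits, respectively.

*Proof.* An exact description gives zero distortion and cost, so the budgets are strictly feasible. Take $\lambda=(\log2)\mathbf 1$ and $\iota\equiv\frac53\log2-\log3$.

For a given tree, let $u_1(b,b')$ be the mean distortion of the first estimate. Let $u_2(b')$ be the mean distortion of the second estimate plus the mean cost. Condition (1) reads $E\,2^{-u_1-u_2}\le\frac34\,2^{-1/2}$.

Since $u_1(0,b')+u_1(1,b')=1$, the average of $2^{-u_1}$ over $b$ is at most $3/4$. A tree that repeats or abstains after an erasure has $u_2\ge1/2$. A tree that guesses blindly has $E\,2^{-u_2}\le(1+2^{-3/2})/2<2^{-1/2}$. So (1) holds.

Up to unreachable branches, equality holds for exactly four trees. Each uses a constant estimate of $B$, copies an unerased $B'$ without paying, and either repeats or abstains after an erasure. Their uniform mixture, with the posteriors (3), meets both budgets with equality. Hence both the mixture and $(\iota,\lambda)$ are optimal. Applying (4) to the four trees shows that $\Lambda$ is a singleton.

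Repeating and abstaining with the same estimate of $B$ lie in one class, so $\mathcal T\ne\{0\}$. For each of the four trees, the only noise is the centered erasure indicator, which enters either the distortion or the cost. Thus $\sigma^2=(\log2)^2/4$, and Corollary 1 gives (14).

Now let the trees depend only on $W$, and use the notation of Appendix A. The quantities $v_m$ and $\bar q_m$, and the event $\mathcal E$, are determined by $X^m$. Steps 1 and 2 there, together with (6), show that on $\mathcal E$
$$-\mathbf 1\cdot v_m\le r/\log2+o_P(1),\qquad \mathrm{dist}(\bar q_m,\mathcal Q^*)=o_P(1).$$
Every $q\in\mathcal Q^*$ gives mass $1/2$ to repeating. Given $X^m$, the noise is therefore a sum of independent terms, with limiting covariance $\frac18\mathrm{Id}$. By the central limit theorem and log-concavity of $\Phi$, the limiting success probability is at most
$$\sup_{b_1+b_2\le r/\log2}\Phi(\sqrt8\,b_1)\,\Phi(\sqrt8\,b_2)=\Phi(\sqrt2\,r/\log2)^2.$$
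This proves (15). The gap is strict because $\Phi(z)^2<\Phi(\sqrt2z)$ for all $z$. ∎

## IV. Concluding Remarks

Adaptation across blocks does not change the first-order rate, but it enters the second-order rate in two ways. The decoder can switch among trees with the same posterior, and it can apply a final correction whose rate is paid in advance. Both decisions can use the visible noise, and neither can use the hidden noise.

In general, $r^*(\epsilon)$ is given by a variational formula, and we have not bounded the number of stages or the size of the reserve. Budgets that are not strictly feasible, and the order of the remainder, are also left open.

## Appendix A: Proof of the Converse of Proposition 1

Fix codes with $\log M\le mR_0+r\sqrt m$. Let $v_m,S_m,H_m$ be the sums over $t$ of the three terms in (5), divided by $\sqrt m$. Let $\bar q_m$ be the type of $J^m$, and let $G_m=m^{-1/2}\sum_t(\delta_{X_t}-P)$.

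The noise terms are bounded martingale differences for $\mathcal F_t=\sigma(X^m,Y^t)$. So, up to probability $o(1)$, success implies
$$\mathcal E=\{|G_m|\le m^{1/6},\ v_m\le m^{1/6}\mathbf 1\}.$$
Write $A\approx B$ if $1_{\mathcal E}|A-B|\to0$ in probability, and write $\operatorname{avg}$ for $\frac1m\sum_t$. We use two facts about martingale differences with bounded conditional variances.

- **(M1)** Their average tends to zero in probability.
- **(M2)** If the average of their conditional variances is $\approx0$, then their sum divided by $\sqrt m$ is $\approx0$.

For (M2), stop before the accumulated variance exceeds $\delta m$, apply Chebyshev's inequality, and let $\delta\to0$.

By (3),
$$\sum_t\log\frac{P_{J_t}(X_t)}{P(X_t)}=mR_0+\sqrt m\,[\iota_0(G_m)-\lambda_0\cdot v_m]+\sum_t\beta_{J_t}.\tag{16}$$
On $\mathcal E$, this is at least $mR_0-Cm^{2/3}$.

### Step 1: The source determines the classes

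Let $\pi_t$ be the conditional law of $X_t$ given $(W,X^{t-1})$. It is a function of $X^m$. The law of $Y^{t-1}$ given $X^m$ depends only on $(W,X^{t-1})$. Hence $\pi_t$ is also the conditional law of $X_t$ given $\mathcal H_{t-1}=\sigma(W,X^{t-1},Y^{t-1})$. With probability at least $1-1/m$,
$$\sum_t\log\frac{\pi_t(X_t)}{P(X_t)}=-\log P_W(W)\le mR_0+r\sqrt m+\log m.\tag{17}$$

Subtract (16), and apply (M1) to the centered variables $\log(\pi_t/P_{J_t})(X_t)$. Their conditional variances are bounded because every $P_j$ has full support. We obtain
$$\operatorname{avg}\mathrm{KL}(\pi_t\|P_{J_t})+\operatorname{avg}\beta_{J_t}-\lambda_0\cdot v_m/\sqrt m\le o_P(1).$$
On $\mathcal E$ each of the three terms is at least $-o(1)$, so each is $\approx0$.

Let $J_t^\circ$ be an active tree whose $P_j$ is nearest to $\pi_t$, with a fixed rule for ties. It is a function of $(W,X^{t-1})$. By Pinsker's inequality,
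$$\operatorname{avg}\|\pi_t-P_{J_t^\circ}\|\approx0,\qquad \operatorname{avg}1\{J_t\text{ is not in the class of }J^\circ_t\}\approx0.\tag{18}$$

For $u\in[0,1]$, let $A_m(u;x,j)=\frac1m\#\{t\le um:(X_t,J_t)=(x,j)\}$, with marginal $A_m(u;j)$. Let $A_m^\circ(u;c)=\frac1m\#\{t\le um:J_t^\circ\in c\}$. By (M1) and (18),
$$\begin{gathered}A_m(u;x,j)\approx A_m(u;j)P_j(x),\qquad A_m(u;j)\approx0\ \text{ for inactive }j,\\ \sum_jA_m(u;x,j)\approx uP(x),\qquad \sum_{j\in c}A_m(u;j)\approx A^\circ_m(u;c).\end{gathered}\tag{19}$$
These relations hold uniformly in $u$, as a finite grid shows. They give $\mu(\bar q_m)\approx v_m/\sqrt m$, with $\mu$ extended linearly. Since $v_m/\sqrt m\le m^{-1/3}\mathbf 1$ on $\mathcal E$ and $\lambda_0\cdot v_m/\sqrt m\approx0$, compactness yields
$$\mathrm{dist}(\bar q_m,\mathcal Q^*)\approx0.\tag{20}$$

### Step 2: The code defines a reserve

Define a reserve that depends only on $X^m$ by
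$$\nu_m=\frac1{\sqrt m}\sum_t\delta_{\pi_t},\qquad b_m=\frac1{\sqrt m}\sum_t\ell_{J_t^\circ}(\delta_{X_t}-\pi_t).$$
Then $v_m$ is the sum of the point $b_m+m^{-1/2}\sum_t\ell_{J_t}(\pi_t)$ of its correction set and of
$$e_m=\frac1{\sqrt m}\sum_t(\ell_{J_t}-\ell_{J_t^\circ})(\delta_{X_t}-\pi_t).$$
The summands are bounded martingale differences for $\mathcal H_t$, so $E|e_m|^2\le C$. By (18) and (M2), the component of $e_m$ orthogonal to $\mathcal T$ is $\approx0$.

Substituting (4) into the price removes its dependence on $(\iota,\lambda)$ and gives
$$\sqrt m\,\kappa_{G_m}=\sum_t\log\frac{\pi_t(X_t)}{P(X_t)}-mR_0-\sum_t\Big[\log\frac{\pi_t(X_t)}{P_{J^\circ_t}(X_t)}-\mathrm{KL}(\pi_t\|P_{J_t^\circ})\Big].$$
The bracketed terms are martingale differences. The function $\pi\mapsto\mathrm{Var}_\pi\log(\pi/P_j)$ is continuous and vanishes at $P_j$. So (17), (18) and (M2) give $\kappa_{G_m}\le r+o_P(1)$ on $\mathcal E$.

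### Step 3: The hidden noise stays Gaussian

We reweight the hidden noise so that it is a martingale difference in both directions of time. Combining the two directions is in the spirit of Lyons and Zheng [15]. The complex product used at the end is McLeish's device [16].

Let $N_t$ be the table of counts of the pairs $(X_s,J_s)$, $s\le t$, and let $O=(W,Y^m,N_m)$. Then $O$ determines $\mathcal E$, $v_m$, $S_m$ and $\bar q_m$. We claim that, for every bounded Lipschitz $\chi$ and an independent standard normal $\zeta$,
$$E\,1_{\mathcal E}\,\chi(v_m+S_m+H_m)-E\,1_{\mathcal E}\,\chi\big(v_m+S_m+\Sigma(\bar q_m)^{1/2}\zeta\big)\to0.\tag{21}$$

*Backward posteriors.* Let $U_t=(W,Y^{t-1},N_t,X_{t+1}^m)$, which is $\mathcal F_{t-1}$-measurable. Let $\tau_t$ be the conditional law of $X_t$ given $U_t$. The fields
$$\mathcal B_t=\sigma(O,X_{t+1}^m)=\sigma(U_t,Y_t^m)$$
grow as $t$ decreases.

Write $\tau_t(\cdot|y)$ and $P_{J_t}(\cdot|y)$ for the posteriors obtained from the priors $\tau_t$ and $P_{J_t}$ through the channel $p_{J_t}$. Given $(U_t,X_t)$, the law of $Y_t^m$ is $\prod_{s\ge t}p_{j_s}(y_s|x_s)$, and only the first factor involves $x_t$. Hence $X_t$ has conditional law $\tau_t(\cdot|Y_t)$ given $\mathcal B_t$.

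With $p_j(y)=\sum_xP_j(x)p_j(y|x)$, the chain rule gives
$$\prod_t\frac{\tau_t(X_t|Y_t)}{P_{J_t}(X_t|Y_t)}=\prod_t\frac{P(X_t)}{P_{J_t}(X_t)}\cdot\frac{\prod_tp_{J_t}(Y_t)}{P_O(O)}.$$
The last fraction has mean at most $M'=M(m+1)^{|\mathcal X||\mathcal J|}$. Divide it by $M'$ and use $\log z\le z$. Together with (16) and $\mathcal E\in\sigma(O)$, this gives
$$E\,1_{\mathcal E}\sum_t\mathrm{KL}\big(\tau_t(\cdot|Y_t)\,\big\|\,P_{J_t}(\cdot|Y_t)\big)\le Cm^{2/3}.$$
For $p_{J_t}(y)>0$, let $\alpha_t(y)=\|\tau_t(\cdot|y)-P_{J_t}(\cdot|y)\|_1$, with value $2$ if the first posterior is undefined. Pinsker's inequality gives $\operatorname{avg}\alpha_t(Y_t)\approx0$.

*Extension to a connected component.* Join $x$ and $y$ when $p_{J_t}(y|x)>0$. Let $\alpha_t^*$ be the maximum of $\alpha_t(y)$ over the connected component of $X_t$ in this bipartite graph. Define the kernel
$$\Pi_j(x,x')=\sum_yp_j(y|x)P_j(x'|y).$$
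For any $U_t$-measurable functions $\phi_t:\mathcal X\to[0,2]$,
$$\operatorname{avg}\phi_t(X_t)\approx\operatorname{avg}\phi_t\big(\tau_t(\cdot|Y_t)\big)\approx\operatorname{avg}\phi_t\big(P_{J_t}(\cdot|Y_t)\big)\approx\operatorname{avg}(\Pi_{J_t}\phi_t)(X_t).$$
The first relation is (M1) for $\mathcal B_t$ in reverse time. The second uses $\operatorname{avg}\alpha_t(Y_t)\approx0$. The third is (M1) for $\mathcal F_t$.

Start from $\phi_t(x)=\sum_yp_{J_t}(y|x)\alpha_t(y)$, for which $\operatorname{avg}\phi_t(X_t)\approx0$ by (M1). Iterate the display $|\mathcal X|$ times. The kernel $\Pi_j^{|\mathcal X|}$ is positive within each component, so $\operatorname{avg}\alpha_t^*\approx0$.

*Reweighting.* With the minimum taken over the component of $X_t$, set
$$\rho_t=\frac{\min_x\tau_t(x)/P_{J_t}(x)}{\tau_t(X_t)/P_{J_t}(X_t)}\in[0,1].$$
If $x$ and $x'$ share a neighbor $y$ with $\alpha_t(y)$ small, the values of $\tau_t/P_{J_t}$ at $x$ and $x'$ have ratio $1+O(\alpha_t(y))$. Following paths in the component gives $1-\rho_t\le C\alpha_t^*$. Thus $\operatorname{avg}(1-\rho_t)\approx0$.

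Write $h_t=h_{J_t}(X_t,Y_t)$. Since $\rho_t$ is $\mathcal F_{t-1}$-measurable, (M1), (M2) and (19) give
$$\frac1{\sqrt m}\sum_t\rho_th_t\approx H_m,\qquad \operatorname{avg}\rho_t^2h_th_t^{\mathsf T}\approx\Sigma(\bar q_m).\tag{22}$$
On the other hand, the choice of $\rho_t$ makes $E[\rho_th_t|\mathcal B_t]$ a scalar multiple of
$$\sum_xP_{J_t}(x)\,p_{J_t}(Y_t|x)\,h_{J_t}(x,Y_t)=0.$$
Conditioning on $\mathcal B_1,\dots,\mathcal B_m$ in turn, we obtain for every $\theta\in\mathbb R^2$
$$E\Big[\prod_t\big(1+\mathrm i\rho_t\,\theta\cdot h_t/\sqrt m\big)\ \Big|\ O\Big]=1.$$
The product is bounded uniformly in $m$. By (22), it is $\approx\exp(\mathrm i\theta\cdot H_m+\frac12\theta^{\mathsf T}\Sigma(\bar q_m)\theta)$. Therefore
$$E[e^{\mathrm i\theta\cdot H_m}\,|\,O]\approx e^{-\theta^{\mathsf T}\Sigma(\bar q_m)\theta/2}.$$

Convolve both conditional laws with $\mathcal N(0,\delta^2\mathrm{Id})$. By Fourier inversion and dominated convergence, the uniform distance between their densities is $\approx0$. The Gaussian laws form a tight family, so the total variation distance is $\approx0$ as well. Letting $\delta\to0$ proves (21).

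### Step 4: Passage to a policy

Fix $\eta>0$ and a Lipschitz $\chi$ with $1\{z\le0\}\le\chi(z)\le1\{z\le\eta\mathbf 1\}$. Choose a radius that $|e_m|$ exceeds with probability at most $\eta$. By Lemma 1(a), enlarge the reserve of Step 2 by the ball of that radius in $\mathcal T$, at an extra price of at most $\eta$. Let $K_m$ be the resulting correction set, and put
$$\varphi_m(s,q)=\sup_{v\in K_m}E\,\chi\big(v+s+\Sigma(q)^{1/2}\zeta\big).$$
These functions are bounded and equicontinuous, uniformly over all correction sets. By Steps 2 and 3, with $\kappa$ now the price of the enlarged reserve,
$$\Pr[\text{success}]\le E\big[1\{\kappa_{G_m}\le r+2\eta\}\,1_{\mathcal E}\,\varphi_m(S_m,\bar q_m)\big]+\eta+o(1).\tag{23}$$

By Markov's inequality, there are sets $\Omega_m$ of source sequences, of probability tending to one, on which (19) and (20) hold conditionally on $X^m$, uniformly. Along any subsequence, take $x^m\in\Omega_m$ with $G_m\to g$ and $\kappa_{G_m}\le r+2\eta$. We show that
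$$\limsup_m E[1_{\mathcal E}\,\varphi_m(S_m,\bar q_m)\,|\,X^m=x^m]\le\psi(r+C\eta,g),\tag{24}$$
where $C$ depends only on $\Lambda$.

Work conditionally on $x^m$, so that $K_m$ and $A_m^\circ$ are nonrandom. Let $S_m(u)$ be the normalized visible noise summed over $t\le um$. It is a martingale with increments $O(m^{-1/2})$ and predictable covariation $\tilde V(A_m(u))$, where
$$\tilde V(a)=\sum_{x,j,y}a(x,j)\,p_j(y|x)\,s_j(x,y)s_j(x,y)^{\mathsf T}.$$
The processes $(S_m(\cdot),A_m(\cdot))$ are thus tight, with continuous limits. Pass to a subsequence that attains the upper limit in (24) and along which:

- $(S_m(\cdot),A_m(\cdot),1_{\mathcal E})$ converges in law, with limiting processes $(S(\cdot),A(\cdot))$;
- $A^\circ_m$ converges uniformly to a nonrandom $A^\circ$;
- $\varphi_m$ converges locally uniformly to some $\varphi$.

Let $\bar q$ be the tree marginal of $A(1)$. Let $\mathcal E_\infty$ be the event that $(A,A^\circ)$ satisfies (19) and (20) exactly. The left side of (24) is at most $E[1_{\mathcal E_\infty}\varphi(S(1),\bar q)]$.

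The fourth moments of $S_m(u)$ are bounded. Hence $S(\cdot)$ is a continuous martingale for the filtration of $(S,A)$, with covariation $\tilde V(A(\cdot))$. The path $A$ is Lipschitz. The representation theorem for martingales with absolutely continuous covariation [17, Sec. II.7] gives a Brownian motion $B$, on an extended space, with
$$S(u)=\int_0^u\tilde V(\dot A(u'))^{1/2}\,dB(u').$$
Continue $B$ beyond time $1$, and define for $i\le k$
$$a_i=k\big[A(\tfrac ik)-A(\tfrac{i-1}k)\big],\qquad \xi_i=\sqrt k\,\big[B(\tfrac{i+1}k)-B(\tfrac ik)\big].$$
The delayed averages $a_i$ converge to $\dot A$ almost everywhere. By the Itô isometry, $k^{-1/2}\sum_i\tilde V(a_i)^{1/2}\xi_i\to S(1)$ in $L^2$ as $k\to\infty$.

We may assume $\Pr[\mathcal E_\infty]>0$. On $\mathcal E_\infty$, we have $a_i(x,j)=q_i(j)P_j(x)$, where $q_i\in\mathcal Q$ has the nonrandom class masses given by the increments of $A^\circ$. On this event, $\tilde V(a_i)=V(q_i)$ and $\frac1k\sum_iq_i=\bar q\in\mathcal Q^*$. Whenever $a_i$ is not of this form, let $q_i$ be a fixed member of $\mathcal Q$ with those class masses.

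Each $\xi_i$ is independent of $(q_1,\dots,q_i,\xi^{i-1})$, so these variables describe a randomized policy. Complete it with a nearly optimal correction from a countable dense subset of $K_m$, shifted by $-\eta\mathbf 1$. For large $m$, the shifted reserve has price below $r+C\eta$ at $g$. Hence
$$E\Big[1_{\mathcal E_\infty}\,\varphi_m\Big(k^{-1/2}\sum_iV(q_i)^{1/2}\xi_i,\ \bar q\Big)\Big]\le\psi(r+C\eta,g).$$
Letting $m\to\infty$ and then $k\to\infty$ proves (24).

Finally, let $f_m(g)$ be the largest conditional expectation in (24) over $x^m\in\Omega_m$ with $G_m=g$ and $\kappa_g\le r+2\eta$, or zero if there is no such sequence. By (24), $\limsup f_m(g_m)\le\psi(r+C\eta,g)$ whenever $g_m\to g$. Couple $G_m$ so that it converges to $G$ almost surely, and apply Fatou's lemma in (23). This gives
$$\limsup_m p_m(r)\le\Psi(r+C\eta)+\eta,$$
which proves the upper bound in (7). ∎

## Appendix B: Proofs of the Lemmas

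*Proof of Lemma 1(a).* Take $j,j'$ in one class, and put $f=\ell_{j'}-\ell_j$. Add mass $T$ at $\pi$ to $\nu$, and subtract $T(\ell_j+\ell_{j'})(\pi)/2$ from $b$. The new correction set contains $K+[-\frac12,\frac12]\,Tf(\pi)$. By (4), the price rises by exactly $T\,\mathrm{KL}(\pi\|P_j)$.

Fix $x$ and $s>0$. Apply this operation with mass $T$ at $\pi=P_j+s(\delta_x-P_j)/T$, and again with mass $T-s$ at $P_j$. Since
$$Tf(\pi)-(T-s)f(P_j)=sf(x),$$
the result contains $K+[-\frac12,\frac12]\,sf(x)$. The price rises by $O(s^2/T)$. Repeat this for vectors $f(x)$ that span $\mathcal T$, taking first $s$ and then $T$ large. ∎

*Proof of Lemma 1(b).* Put $T'=T-\sum_\pi\nu(\pi)$ and $g=-\sum_\pi\nu(\pi)(\pi-P)$. With probability $\nu(\pi)/T$, let $U=\pi$ and $X\sim\pi$. With the remaining probability $T'/T$, let $(X,U)$ be an optimal source–tree pair for $F(P+g/T',b/T')$. Then $X\sim P$, and by (2),
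$$T\,I(X;U)=\sum_\pi\nu(\pi)\mathrm{KL}(\pi\|P)+T'F(P+g/T',b/T')=TR_0+\kappa_0+o(1).$$
Given $v\in K$, use at $U=\pi$ the mixture of trees that appears in a representation of $v$. Otherwise take $J=U$. Then $T\,E\ell_J(X)\le v$. ∎

*Proof of Lemma 2.* Monotonicity is immediate. The reserves $(0,-s\mathbf 1)$ with $s$ large and a constant policy show that $\Psi(r)\to1$ as $r\to\infty$. By (6), winning requires $\iota_0(G)+\lambda_0\cdot(S+H)<r$. Second moments are bounded uniformly over policies, so $\Psi(r)\to0$ as $r\to-\infty$.

For strict monotonicity, write $G$ as a linear function of a standard normal vector $\xi_0$. As in (8), select from a finite list according to $G$, at a price below $r$, with overall winning probability $p$ arbitrarily close to $\Psi(r)$. Let $\omega=(\xi_0,\xi_1,\dots,\xi_k,\zeta)$, where $k$ is the largest number of stages in the list. Let $\mathcal W$ be the winning set.

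For $\theta\in(0,1)$, consider the density $f=1+\theta(1_{\mathcal W}-p)$ with respect to the law of $\omega$. It gives $\mathcal W$ probability $p+\theta p(1-p)$, and its relative entropy is at most $\theta^2p(1-p)$.

Talagrand's inequality [18] states that the monotone coupling of a real law with $\mathcal N(0,1)$ has mean squared distance at most twice the relative entropy of that law. Apply it to the successive conditional laws under $f$. We obtain a vector $\omega'$ with density $f$, each coordinate of which depends only on the same and earlier coordinates of $\omega$, such that
$$E|\omega-\omega'|^2\le2\theta^2p(1-p).$$

Fix $\delta\in(0,1)$. Make the selection and run the policy on $\omega'$, and shift the reserve by $-C\delta\mathbf 1$. Given $\xi_0$, this is a valid policy, because the map $\omega\mapsto\omega'$ is triangular.

If $|\omega-\omega'|\le\delta$, then $G$ differs from the value computed from $\omega'$ by at most $C\delta$. By the Cauchy–Schwarz inequality, the same holds for $S+H$, with $C$ independent of $k$. So, if also $\omega'\in\mathcal W$, the new policy wins at a price below $r+C'\delta$. Markov's inequality with $\theta=\delta^2/4$ gives
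$$\Psi(r+C'\delta)\ge p+p(1-p)\Big(\theta-\frac{2\theta^2}{\delta^2}\Big)=p+\frac{\delta^2}{8}\,p(1-p).$$
Letting $p\to\Psi(r)$ completes the proof. ∎

## References

[1] O. Simeone, "Source coding with in-block memory and causally controllable side information," arXiv:1301.0926, 2013.

[2] H. Permuter and T. Weissman, "Source coding with a side information 'vending machine'," *IEEE Trans. Inf. Theory*, 2011.

[3] T. Weissman and A. El Gamal, "Source coding with limited-look-ahead side information at the decoder," *IEEE Trans. Inf. Theory*, 2006.

[4] G. Kramer, "Information networks with in-block memory," *IEEE Trans. Inf. Theory*, 2014.

[5] L. Zhou and A. Hero, "Exponential strong converse for successive refinement with causal decoder side information," arXiv:1901.01356, 2019.

[6] A. Ingber and Y. Kochman, "The dispersion of lossy source coding," arXiv:1102.2598, 2011.

[7] V. Kostina and S. Verdú, "Fixed-length lossy compression in the finite blocklength regime," *IEEE Trans. Inf. Theory*, 2012.

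[8] V. Kostina and S. Verdú, "Nonasymptotic noisy lossy source coding," *IEEE Trans. Inf. Theory*, 2016.

[9] H. Yang, Y. Shi, S. Shao and X. Yuan, "Indirect lossy source coding with observed source reconstruction: Nonasymptotic bounds and second-order asymptotics," arXiv:2401.14962, 2024.

[10] X. Li and C. T. Li, "New second-order achievability bounds for coding with side information via type deviation convergence," arXiv:2510.20241, 2025.

[11] L. Zhou, "Exact second-order asymptotics for the discrete Wyner–Ziv problem," arXiv:2610.11998, 2026.

[12] A. B. Wagner, N. V. Shende and Y. Altuğ, "A new method for employing feedback to improve coding performance," *IEEE Trans. Inf. Theory*, 2020.

[13] I. Csiszár, "On an extremum problem of information theory," *Studia Sci. Math. Hungar.*, 1974.

[14] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge Univ. Press, 2011.

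[15] T. J. Lyons and W. Zheng, "A crossing estimate for the canonical process on a Dirichlet space and a tightness result," *Astérisque*, vol. 157–158, 1988.

[16] D. L. McLeish, "Dependent central limit theorems and invariance principles," *Ann. Probab.*, 1974.

[17] N. Ikeda and S. Watanabe, *Stochastic Differential Equations and Diffusion Processes*, 2nd ed., North-Holland, 1989.

[18] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.
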